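# AN ADDITIVE-WEIGHT PROOF OF THE STOCHASTIC-TBRM POLICY GUARANTEE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent trained on episode-level returns is fitted under a behavior policy and evaluated under a different one. Anonymous (2027) controls this mismatch in a finite-sample policy guarantee for *Stochastic Trajectory Bellman Residual Minimization* (Stochastic-TBRM), taking the central change-of-measure step from Yuan et al. (2025). We give a simpler, self-contained proof based on an *additive importance weight*. This weight converts behavior expectations of stepwise sums exactly into target expectations. Because the weight is itself a stepwise sum, the same identity gives its second moment. The argument recovers the full theorem with smaller constants and determines the exact constant in the change-of-trajectory-measure inequality.

## 1 INTRODUCTION

Logs of interactive agents often carry a single score per episode. A learner can fit a critic to such logs by requiring the rewards it implies to add up to the observed score. Errors at different steps may then cancel, so a good fit does not obviously yield a good policy. Ordinary importance sampling connects the two, but the second moment of its weight can be exponential in the horizon even when every state-action pair is well covered.

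Jia et al. (2025) showed that state-action coverage is nevertheless enough. Yuan et al. (2025) simplified and sharpened their argument by decomposing the trajectory error into orthogonal increments of a behavior value function. The main theorem of Anonymous (2027, Theorem 3) combines that result with a general soft performance-difference lemma and Bernstein's inequality. This combination is the simplest earlier proof known to us. It suggests the following question:

*Can the guarantee be proved by plain importance sampling, with a better choice of weight?*

It can, if the weight is allowed to be negative. Our contributions are:

- **One identity for the change of measure.** We give an explicit weight $W^\pi$ with $\mathbb E^{\pi_b}[W^\pi F]=\mathbb E^\pi[F]$ for every stepwise sum $F$. Taking $F$ to be the trajectory residual transfers the error. Taking $F=W^\pi$ computes the cost of the transfer.
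- **A self-contained policy guarantee.** We prove the theorem under its original assumptions, on general state spaces. The only named inequalities needed are Cauchy–Schwarz, Markov's inequality, and Jensen's inequality.
- **The exact coverage constant.** With no further work, the weight gives the best constant in the change-of-trajectory-measure inequality for each MDP and pair of policies.

Appendix A contains all proofs. Appendix B attributes the ideas on which they build.

## 2 PRELIMINARY

**Notation.** We write $\mathbb P^\pi$ and $\mathbb E^\pi$ for the trajectory law and expectation under $\pi$. Unmarked sums and products over $h$ run from $0$ to $H-1$. For probability measures $p\ll q$, let $\chi^2(p\|q):=\mathbb E_p[dp/dq]-1\ge0$. The divergence is infinite if $p\not\ll q$.

**Environment and trajectories.** We use the model of Anonymous (2027). The MDP has a measurable state space, a finite action set, horizon $H$, discount $\gamma\in(0,1)$, and bounded reward $R$. States include the decision index, and policies are Markov. A trajectory $\tau=(s_0,a_0,\dots,s_H)$ is generated by $s_0\sim\nu_0$, $a_h\sim\pi(\cdot\mid s_h)$, and $s_{h+1}\sim P(\cdot\mid s_h,a_h)$. Under $\pi$, the laws of $s_h$ and $(s_h,a_h)$ are $\nu_h^\pi$ and $d_h^\pi$.

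The state $s_H$ is terminal. An episode that ends earlier remains terminal and takes a single dummy action. Rewards, critics, and values vanish at terminal states.

**Offline data.** The data are independent trajectories $\tau_1,\dots,\tau_n$ from a behavior policy $\pi_b$, each labeled by $\sum_h\gamma^hR(s_h,a_h)$. We abbreviate $\mathbb E^{\pi_b}$ to $\mathbb E_b$.

**Entropy-regularized objective.** For $\beta>0$, the value of a policy is

$$J(\pi):=\mathbb E^\pi\Big[\sum_h\gamma^h\big(R(s_h,a_h)-\beta\log\pi(a_h\mid s_h)\big)\Big].$$

At nonterminal states, a bounded critic $Q$ determines

$$V_Q(s):=\beta\log\sum_a e^{Q(s,a)/\beta},\qquad \pi_Q(a\mid s):=e^{(Q(s,a)-V_Q(s))/\beta}.$$

Let $\xi^Q(s,a):=\mathbb E[V_Q(s')\mid s,a]$. The optimal critic solves $Q^\star=R+\gamma\xi^{Q^\star}$, and $\pi^\star=\pi_{Q^\star}$.

**Reduced trajectory loss.** The trajectory residual of $Q$ is

$$f_Q(\tau):=\sum_h\gamma^h\big(Q-\gamma\xi^Q-R\big)(s_h,a_h).\tag{1}$$

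This is $G_{Q,\xi^Q}(\tau)-R(\tau)$ in the notation of Anonymous (2027). Note that $f_{Q^\star}=0$. The population and empirical losses are

$$\mathcal L(Q):=\mathbb E_b[f_Q^2],\qquad \widehat{\mathcal L}(Q):=\frac1n\sum_{i=1}^n f_Q(\tau_i)^2.$$

## 3 THE ADDITIVE WEIGHT

Fix a policy $\pi$ with $\chi^2(d_h^\pi\|d_h^{\pi_b})<\infty$ for every $h$, and set

$$w_h:=\frac{\mathrm d d_h^\pi}{\mathrm d d_h^{\pi_b}}(s_h,a_h),\qquad v_h:=\frac{\mathrm d\nu_h^\pi}{\mathrm d\nu_h^{\pi_b}}(s_h)=\mathbb E_b[w_h\mid s_h].$$

The usual importance weight is $\prod_h w_h/v_h$, with $0/0:=0$. It reweights every function of the trajectory correctly, which is more than the residual (1) requires. Call $F$ **additive** if $F=\sum_h g_h(s_h,a_h)$, with each term square-integrable under $\pi_b$. For these functions we replace the product of quotients by a sum of differences:

$$W^\pi:=1+\sum_h(w_h-v_h).\tag{2}$$

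**Lemma 1 (Exact reweighting of additive functions).** *For every additive $F$,*

$$\mathbb E_b[W^\pi F]=\mathbb E^\pi[F].\tag{3}$$

*In particular, the choice $F=W^\pi$ gives*

$$\mathbb E_b[(W^\pi)^2]=K(\pi):=1+\sum_h\Big(\chi^2(d_h^\pi\|d_h^{\pi_b})-\chi^2(\nu_h^\pi\|\nu_h^{\pi_b})\Big).\tag{4}$$

The term $w_h-v_h$ accounts for switching decision $h$ from $\pi_b$ to $\pi$ after all earlier decisions have been switched. These changes telescope.

## 4 THEORETICAL ANALYSIS

Section 4.1 states the policy guarantee and compares its proof with the earlier one. Section 4.2 shows that the change of measure is sharp.

### 4.1 Policy guarantee

The weight turns the trajectory loss into a bound on policy error.

**Lemma 2 (Policy error from trajectory loss).** *Let $Q$ be bounded, and suppose that $\pi^\star$ and $\pi_Q$ satisfy the finite-divergence condition of Section 3. Then*

$$J(\pi^\star)-J(\pi_Q)\le\mathbb E_b\big[(W^{\pi_Q}-W^{\pi^\star})f_Q\big]\le\Big(\sqrt{K(\pi^\star)}+\sqrt{K(\pi_Q)}\Big)\sqrt{\mathcal L(Q)}.$$

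Let $\mathcal Q=\{Q_\theta:\theta\in\Theta\}$, with $\Theta$ a subset of a normed space, and put $\xi^\theta:=\xi^{Q_\theta}$. We keep the hypotheses of Anonymous (2027). Their condition that $\xi^{Q^\star}$ be representable is not needed, since the reduced loss uses the exact $\xi^Q$.

**Assumption 1 (Realizability).** $Q^\star\in\mathcal Q$. It is enough that some member of $\mathcal Q$ agree with $Q^\star$ almost everywhere under each $d_h^{\pi_b}$.

**Assumption 2 (Boundedness and Lipschitz continuity).** Uniformly in $\theta$ and $(s,a)$, we have $|Q_\theta|\le B_Q$, $|\xi^\theta|\le B_\xi$, and $|R|\le B_R$. The maps $\theta\mapsto Q_\theta(s,a)$ and $\theta\mapsto\xi^\theta(s,a)$ are Lipschitz with constants $L_Q$ and $L_\xi$.

Let $\mathcal N(\Theta,\alpha)$ be the least size of an $\alpha$-net in $\Theta$. With $C_H:=\sum_h\gamma^h$, define

$$B:=C_H(B_Q+\gamma B_\xi+B_R),\qquad L:=C_H(L_Q+\gamma L_\xi),$$

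$$C_{\rm conc}(\pi_b):=1+\sup_{Q\in\mathcal Q}\ \sup_{\pi\in\{\pi^\star,\pi_Q\}}\ \sum_h\chi^2(d_h^\pi\|d_h^{\pi_b}).$$

**Theorem 3 (Finite-sample policy guarantee).** *Let Assumptions 1 and 2 hold, with $C_{\rm conc}(\pi_b)<\infty$. Fix $\delta\in(0,1)$ and $\alpha>0$ with $\mathcal N(\Theta,\alpha)<\infty$, and set*

$$\varepsilon_n:=\frac{2B^2}{n}\log\frac{\mathcal N(\Theta,\alpha)}{\delta}+6BL\alpha.$$

*With probability at least $1-\delta$, every $\widehat Q\in\mathcal Q$ with $\widehat{\mathcal L}(\widehat Q)\le\inf_{Q\in\mathcal Q}\widehat{\mathcal L}(Q)+\varepsilon_{\rm opt}$ satisfies*

$$
\begin{aligned}
J(\pi^\star)-J(\pi_{\widehat Q})
&\le\Big(\sqrt{K(\pi^\star)}+\sqrt{K(\pi_{\widehat Q})}\Big)\sqrt{2\varepsilon_{\rm opt}+\varepsilon_n}\\
&\le2\sqrt{C_{\rm conc}(\pi_b)\,(2\varepsilon_{\rm opt}+\varepsilon_n)}.
\end{aligned}\tag{5}
$$

*If $\log\mathcal N(\Theta,\alpha)\lesssim\dim(\Theta)\log(C/\alpha)$, then for $\alpha=1/n$ and fixed $B,L$ the bound is*

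$$\widetilde O\Big(\sqrt{C_{\rm conc}(\pi_b)\big(\varepsilon_{\rm opt}+\dim(\Theta)/n\big)}\Big).$$

Theorem 3 of Anonymous (2027) is the last bound in (5), with $\varepsilon_n$ replaced by

$$\varepsilon_{\rm stat}=\frac{10B^2}{3n}\log\frac{2\mathcal N(\Theta,\alpha)}{\delta}+6BL\alpha.$$

Since $\varepsilon_n\le\varepsilon_{\rm stat}$, that theorem follows in full.

**Remark 1 (Technical distinction from the earlier proof).** The change-of-measure proof of Yuan et al. (2025, Appendix B) has four stages:

1. Construct the behavior value function $\bar f$ of the stepwise error $f$.
2. Decompose the second moment of the trajectory error using the increments $f(s_h,a_h)-\bar f(s_h)+\bar f(s_{h+1})$.
3. Apply a $\chi^2$ inequality to each increment.
4. Recombine the bounds by Cauchy–Schwarz across time.

Here the linear identity (3) and one application of Cauchy–Schwarz replace all four. No value function is built for the error, no orthogonal decomposition is needed, and no stepwise change-of-measure bound is taken. This is the main simplification.

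The two surrounding steps are shortened by standard devices. One telescoping inequality replaces the three-term performance-difference lemma and its corollary. The bound $e^{-z}\le1-z/2$ on $[0,1]$ replaces Bernstein's inequality, the variance estimate, and the absorption of the square-root term.

### 4.2 Exact change-of-measure constant

Because $W^\pi$ is additive, it is also an extremal test function.

**Corollary 1 (Sharp change of trajectory measure).** *For $\pi$ as in Section 3,*

$$\max_{F\text{ additive},\ \mathbb E_b[F^2]>0}\ \frac{(\mathbb E^\pi[F])^2}{\mathbb E_b[F^2]}=K(\pi).$$

Yuan et al. (2025, Lemma 1) bound this ratio by $1+\sum_h\chi^2(d_h^\pi\|d_h^{\pi_b})$. By (4), their bound is attained exactly when the two policies have the same state marginals.

The difference can approach a factor of $H$. Suppose that states record the entire history and that the policies differ only at step $0$, with $\chi^2(d_0^\pi\|d_0^{\pi_b})=c$. The earlier bound is $1+Hc$, while $K(\pi)=1+c$.

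## 5 CONCLUSION

The policy guarantee for Stochastic-TBRM follows from importance sampling with a signed, additive weight. One identity establishes both the unbiasedness of this weight and its second moment. Like the original theorem, our result concerns the reduced loss with exact conditional expectations. We do not revisit the separate stationarity bound that Anonymous (2027) gives for stop-gradient updates.

## AI USE DISCLOSURE

An AI system developed the arguments and wrote this paper. The proofs have not been formally verified.

## A PROOFS

### A.1 Additive weight

**Proof of Lemma 1.** We have $\mathbb E_b[v_h^2]\le\mathbb E_b[w_h^2]=1+\chi^2(d_h^\pi\|d_h^{\pi_b})<\infty$. Hence $W^\pi$ is additive, and all products below are integrable.

By linearity, it suffices to prove (3) for $F=g(s_t,a_t)$. Let $m_h$ be the mean of $F$ when the first $h$ actions are drawn from $\pi$ and the rest from $\pi_b$. Thus $m_0=\mathbb E_b[F]$ and $m_{t+1}=\mathbb E^\pi[F]$.

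*Case $h\le t$.* Weighting $\mathbb P^{\pi_b}$ by $v_h$ gives $s_h$ its law under $\pi$, and weighting by $w_h$ does the same for $(s_h,a_h)$. In either case, the Markov property says that the trajectory continues from there under $\pi_b$. Since $F$ depends on nothing earlier,

$$\mathbb E_b[v_hF]=m_h,\qquad\mathbb E_b[w_hF]=m_{h+1}.$$

The same equalities for $|F|$ show that these means exist.

*Case $h>t$.* Now $F$ is determined by $(s_0,a_0,\dots,s_h)$. Since $\pi_b$ is Markov, $\mathbb E_b[w_h\mid s_0,a_0,\dots,s_h]=v_h$. Hence $\mathbb E_b[(w_h-v_h)F]=0$.

Summing over $h$ gives (3):

$$\mathbb E_b[W^\pi F]=m_0+\sum_{h=0}^t(m_{h+1}-m_h)=\mathbb E^\pi[F].$$

Taking $F=W^\pi$ and using $\mathbb E_p[dp/dq]=1+\chi^2(p\|q)$ gives (4):

$$\mathbb E_b[(W^\pi)^2]=\mathbb E^\pi[W^\pi]=1+\sum_h\big(\mathbb E^\pi[w_h]-\mathbb E^\pi[v_h]\big)=K(\pi).\qquad\square$$

### A.2 Policy guarantee

**Proof of Lemma 2.** For any policy $\pi$, the relation $Q=V_Q+\beta\log\pi_Q$ gives

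$$\mathbb E_{a\sim\pi(\cdot\mid s)}\big[Q(s,a)-\beta\log\pi(a\mid s)\big]=V_Q(s)-\beta\,\mathrm{KL}\big(\pi(\cdot\mid s)\,\|\,\pi_Q(\cdot\mid s)\big)\le V_Q(s).$$

The rewards cancel in $J(\pi)+\mathbb E^\pi[f_Q]$. By the definition of $\xi^Q$ and $V_Q(s_H)=0$,

$$
\begin{aligned}
J(\pi)+\mathbb E^\pi[f_Q]
&=\sum_h\gamma^h\,\mathbb E^\pi\big[Q(s_h,a_h)-\beta\log\pi(a_h\mid s_h)-\gamma V_Q(s_{h+1})\big]\\
&\le\sum_h\gamma^h\,\mathbb E^\pi\big[V_Q(s_h)-\gamma V_Q(s_{h+1})\big]
=\mathbb E_{s_0\sim\nu_0}[V_Q(s_0)],
\end{aligned}
$$

with equality for $\pi=\pi_Q$. Compare $\pi^\star$ with $\pi_Q$, and apply (3) to the additive function $f_Q$:

$$J(\pi^\star)-J(\pi_Q)\le\mathbb E^{\pi_Q}[f_Q]-\mathbb E^{\pi^\star}[f_Q]=\mathbb E_b\big[(W^{\pi_Q}-W^{\pi^\star})f_Q\big].$$

The second inequality of the lemma follows from Cauchy–Schwarz and (4). □

**Proof of Theorem 3.** By (1) and Assumption 2, $|f_{Q_\theta}|\le B$ and $\theta\mapsto f_{Q_\theta}(\tau)$ is $L$-Lipschitz. Its square is therefore $2BL$-Lipschitz, so

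$$D(\theta):=\mathcal L(Q_\theta)-2\widehat{\mathcal L}(Q_\theta)$$

is $6BL$-Lipschitz. If $B=0$, all losses vanish and Lemma 2 already gives the result. Assume $B>0$.

Convexity gives $e^{-z}\le1-z/2$ on $[0,1]$. Thus, for fixed $\theta$,

$$\mathbb E_b\big[e^{-f_{Q_\theta}^2/B^2}\big]\le1-\frac{\mathcal L(Q_\theta)}{2B^2}\le e^{-\mathcal L(Q_\theta)/(2B^2)}.$$

Multiplying over the $n$ independent trajectories yields $\mathbb E[e^{nD(\theta)/(2B^2)}]\le1$. By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$D(\theta)\le\frac{2B^2}{n}\log\frac{\mathcal N(\Theta,\alpha)}{\delta}$$

at every point of a fixed smallest $\alpha$-net. On this event, the Lipschitz bound gives $D\le\varepsilon_n$ throughout $\Theta$.

Since $f_{Q^\star}=0$, realizability gives $\widehat{\mathcal L}(\widehat Q)\le\varepsilon_{\rm opt}$. Hence $\mathcal L(\widehat Q)\le2\varepsilon_{\rm opt}+\varepsilon_n$, and Lemma 2 proves the first inequality in (5). The second holds because (4) gives $K(\pi)\le C_{\rm conc}(\pi_b)$ for both policies. Substituting $\alpha=1/n$ gives the stated rate. □

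**Remark 2 (Realizability only on the data support).** Suppose that $Q^\circ\in\mathcal Q$ equals $Q^\star$ only $d_h^{\pi_b}$-almost everywhere, for each $h$. By coverage, they also agree $d_h^{\pi^\star}$-almost everywhere. Since $\pi^\star$ gives every action positive probability, $V_{Q^\circ}(s_h)=V_{Q^\star}(s_h)$ almost surely under $\pi^\star$. The same positivity gives $\mathbb P^{\pi_b}\ll\mathbb P^{\pi^\star}$, so this equality also holds under $\pi_b$. Conditioning on the preceding state-action pair shows that $\xi^{Q^\circ}=\xi^{Q^\star}$ along almost every behavior trajectory. Thus $\widehat{\mathcal L}(Q^\circ)=0$ almost surely, which is all that the proof of Theorem 3 needs from Assumption 1.

### A.3 Exact change-of-measure constant

**Proof of Corollary 1.** By Lemma 1 and Cauchy–Schwarz,

$$(\mathbb E^\pi[F])^2=(\mathbb E_b[W^\pi F])^2\le K(\pi)\,\mathbb E_b[F^2].$$

Equality holds for the additive function $F=W^\pi$, which is nonzero because $\mathbb E_b[W^\pi]=1$. □

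## B RELATED WORK

**Change of trajectory measure.** Jia et al. (2025) introduced the transfer of trajectory-level errors under state-action coverage. The $\chi^2$ form and its value-function proof are due to Yuan et al. (2025), the closest earlier work. Cao et al. (2026) and Anonymous (2027) both invoke that form. The stochastic objective and the policy guarantee reproved here belong to Anonymous (2027). Ren & Xie (2026) analyze a different, pessimistic algorithm for trajectory labels and prove minimax lower bounds.

**Importance weights for additive rewards.** The use of an additive weight for an additive outcome comes from the pseudoinverse estimator of Swaminathan et al. (2017) for slate bandits. Under independent logging across slots, that weight is $1+\sum_h(\rho_h-1)$, where $\rho_h$ is the ratio of action probabilities in slot $h$ (see Vlassis et al., 2021, Lemma 1). This is the case $v_h\equiv1$ of (2). The ratios $v_h$ and $w_h$ are standard in marginalized importance sampling and doubly robust evaluation (Xie et al., 2019; Kallus & Uehara, 2019). Expressing coverage as the second moment of a representing weight is also familiar from linear off-policy evaluation (Amortila et al., 2026). Our contribution is the closed form (2) when actions affect later states, the exact constant (4), and the resulting proof. We know of no earlier statement of either formula in this generality.

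**Telescoping and concentration.** Switching policies one decision at a time is the idea behind the performance-difference lemma (Kakade & Langford, 2002). The telescoping in Lemma 2 is standard, with soft and unregularized forms in Nachum et al. (2017) and Xie & Jiang (2020). Liu (2026) likewise bounds regularized policy error by a difference of two expected residual sums. The concentration step is the classical Chernoff argument with a chord bound for the exponential (Hoeffding, 1963). We claim no novelty for these ingredients.
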